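# Gaussian Extremality in Diffusion Models: Terminal Distributions and Arbitrary Stochasticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun, Poor and Zhang showed that $N$ steps of the deterministic diffusion sampler (DDIM), under their tangent law schedule, reproduce an $L$-dimensional Gaussian source with Kullback–Leibler (KL) error asymptotic to $\pi^4L/(64N^2)$. They also showed that, for a given covariance and sufficiently fine grids, the Gaussian source minimizes the path-space KL error of the standard stochastic sampler. We strengthen this extremal property in two directions. First, we carry it over to the output of DDIM. For every source composed of independent, spherically symmetric, log-concave blocks, and every choice of blockwise schedules, the terminal KL error is at least $(1-o(1))\pi^4L/(128N^2)$. This is sharp within a factor of two, and it fails without log-concavity. Second, for arbitrary sources of finite covariance, we prove a nonasymptotic path-space extremal property at every level of stochasticity. It holds on all grids when the score is frozen. When the noise prediction is frozen, it holds under an explicit mesh condition that is independent of the source and has the optimal order near the deterministic limit.

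## I. Introduction

Diffusion models (DMs) [1], [2] generate data by reversing a gradual Gaussian corruption. The reverse dynamics may be stochastic, or deterministic as in DDIM [3]. In either case only $N$ evaluations of the denoiser are available, so the generated distribution differs from the source even when the denoiser is optimal.

Sun, Poor and Zhang [4] proposed the Gaussian source as a baseline for this discrepancy, on the strength of two results. For DDIM and a Gaussian source, an anisotropic tangent law minimizes the dominant term of the terminal KL divergence, with value $\pi^4L/(64N^2)$ [4, Theorem 1 and Corollary 2]. For the standard reverse stochastic differential equation (SDE), the Gaussian source minimizes the path-space KL divergence at fixed covariance [4, Theorem 3].

The second result assumes an optimal denoiser, regularity conditions, and a grid whose required fineness is unspecified. It concerns a different sampler from the first. Moreover, a lower bound on a path-space divergence gives no lower bound on a terminal divergence. It therefore leaves open whether the tangent law value limits the quality of samples from a non-Gaussian source.

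Other precise analyses also concentrate on Gaussian sources. They give optimal isotropic grids [5], sharp Wasserstein rates [6], and minimax query bounds over Gaussian families [7]. Hurault, Moreau and Peyré [8] expand the terminal error for general smooth sources at any level of stochasticity. Their expansion has signed terms, which may cancel. For the standard reverse SDE, martingale identities control the path-space error on finite grids [9]–[11], but the score loses its martingale property at other levels of stochasticity.

Our first result, Theorem 1, is a lower bound on the terminal KL divergence of DDIM itself. It covers all sources with independent symmetric log-concave components, all spherically symmetric log-concave sources, and products of these. No such source, however its grids are chosen, asymptotically achieves less than half of the tangent law value. To our knowledge, the earlier literature contains no such comparison for non-Gaussian sources. Some shape assumption is necessary: without one, two steps can give an arbitrarily small error (Proposition 4).

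Our second result, Theorem 2, extends [4, Theorem 3] to the whole family of reverse SDEs with the same marginals. It has no remainder term and needs only a finite covariance. It also allows imperfect denoisers that satisfy a least-squares normal equation. Proposition 6 shows that its mesh condition has the correct order as the sampler approaches DDIM.

The proofs draw on several earlier ideas. Theorem 1 rests on the convexity of radial quantiles in the noise level. In one dimension this is the floating body theorem of Meyer, Reisner and Ball [12], [13]. We prove the radial version from Ball's theorem [14], using an auxiliary uniform variable as in [15]. Our comparison with the gamma law is suggested by the sharp varentropy bound for log-concave densities [16]. Theorem 2 uses the completion of squares familiar from linear-quadratic control.

Section II fixes the setting. Section III treats the terminal distribution and Section IV the path measures. Section V concludes. The propositions are proved in the appendices.

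*Notation:* Logarithms are natural. We write $h(q)$ for differential entropy, $\mathcal I(q)$ for the Fisher information matrix, and $J(q)=\operatorname{tr}\mathcal I(q)$. Hats mark objects produced by a sampler. The subscript $G$ refers to the Gaussian source of matching covariance, with its optimal denoiser.

## II. Preliminaries

### A. Deterministic Reverse Sampling

The source $x_0\sim q_0$ on $\mathbb R^L$ has mean zero and covariance $\Sigma\succ0$, with eigenvalues $\mu_1,\dots,\mu_L$. Dividing the forward state $\alpha_tx_0+\sigma_t\epsilon$ by $\alpha_t$ gives $x_0+\eta\epsilon$, where $\eta=\sigma_t/\alpha_t$ and $\epsilon\sim\mathcal N(0,I)$. This rescaling does not affect KL divergences. Put $v=\eta^2$, and let $q_v$ be the law of $x_0+\sqrt v\,\epsilon$.

The optimal denoiser is $\epsilon^*(x,\eta)=\mathbb E[\epsilon\mid x_0+\eta\epsilon=x]=-\eta\nabla\log q_{\eta^2}(x)$, and the DDIM update is

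$$
\hat x_{j-1}=\hat x_j-(\eta_j-\eta_{j-1})\,\epsilon^*(\hat x_j,\eta_j). \tag{1}
$$

A *complete grid* is a sequence $0=\eta_0<\dots<\eta_{N-1}<\eta_N=\infty$. These are the boundary conditions under which the tangent law is derived in [4]. The step from pure noise returns $\hat x_{N-1}=\eta_{N-1}\epsilon$, and the other steps follow (1). The law of $\hat x_0$ is denoted by $\hat p_0$.

For a Gaussian source, the tangent law gives eigenmode $\ell$ the grid $\eta_j=\sqrt{\mu_\ell}\tan(\pi j/2N)$. By [4, Proposition 2 and Corollary 2], it achieves

$$
D_{\rm KL}(q_{G,0}\|\hat p_{G,0})=(1+o(1))\frac{\pi^4L}{64N^2}. \tag{2}
$$

### B. Reverse SDEs with Adjustable Stochasticity

Fix a stochasticity level $\zeta\ge0$ and put $\nu=(1+\zeta)/2$. For path measures we use grids $0<v_0<\dots<v_N<\infty$, with $\eta_j=\sqrt{v_j}$. There is a Markov process $X_v\sim q_v$ such that, with $Y_v=-\nabla\log q_v(X_v)$ and $v<s$,

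$$
X_s=X_v+(1-\nu)\int_v^sY_u\,du+\sqrt\zeta\,(W_s-W_v), \tag{3}
$$

$$
X_v=X_s-\nu\int_v^sY_u\,du+\sqrt\zeta\,(\bar W_v-\bar W_s). \tag{4}
$$

The Brownian increment in (3) is independent of $X_v$, and the one in (4) is independent of $X_s$. Indeed, the score is smooth with linear growth for $v\ge v_0$ [17], and $q_v$ solves the Fokker–Planck equation of (3). Since $\mathbb E\|Y_v\|^2\le L/v$, time reversal for finite-energy drifts [18] gives (4). Let $\mathbb Q$ be the law of this process.

The sampler starts from a centered nondegenerate Gaussian law $p_{\rm prior}$. On $[v_{j-1},v_j]$ it follows (4) with $Y_v$ replaced by $c_vF_j(\hat X_{v_j})$, where $F_j=\hat\epsilon(\cdot,\eta_j)/\eta_j$ for a denoiser $\hat\epsilon$. We consider

$$
c_v=1\quad\text{(frozen score)},\qquad c_v=\sqrt{v_j/v}\quad\text{(frozen noise)}.
$$

With frozen noise, $\zeta=1$ gives the sampler of [4, Theorem 3], and $\zeta=0$ gives (1).

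Let $\hat{\mathbb P}$ be the path measure of the sampler, and define the drift error

$$
\mathcal E=\sum_{j=1}^N\int_{v_{j-1}}^{v_j}\mathbb E\|Y_v-c_vF_j(X_{v_j})\|^2\,dv .
$$

If $\zeta>0$ and $\mathcal E<\infty$, Girsanov's theorem gives

$$
D_{\rm KL}(\mathbb Q\|\hat{\mathbb P})=D_{\rm KL}(q_{v_N}\|p_{\rm prior})+\frac{\nu^2}{2\zeta}\,\mathcal E. \tag{5}
$$

Novikov's condition is not needed here. Both drifts are bounded along each continuous path, so the two laws are equivalent given the initial state [19, Ch. 7], and the stochastic integral is square integrable.

We call the denoiser *calibrated* if, for every $j$, the vector $F_j(X_{v_j})$ is square integrable and

$$
\mathbb E\big[F_j(X_{v_j})X_{v_j}^\top\big]=I .
$$

The optimal denoiser is calibrated. By the normal equations, so is every minimizer of the population denoising loss over a class closed under adding linear maps.

### C. Log-Concave Sources and Their Basic Properties

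We write $q_0\in\mathcal S_K$ if $\mathbb R^L$ is an orthogonal sum of subspaces of dimension at most $K$, called blocks, such that:

- the projections of $x_0$ on the blocks are independent;
- each projection has a spherically symmetric log-concave density.

In dimension one, spherical symmetry means evenness. Thus $\mathcal S_1$ contains every Gaussian source, as well as Laplace products and uniform laws on boxes.

Each block may have its own complete grid. This includes all scalar schedules. For $K=1$ it includes all anisotropic schedules that are diagonal in the block basis.

We use two standard facts [20]. Marginals and convolutions of log-concave functions are log-concave. The centered log-concave laws on $\mathbb R^k$ with covariance $I$ form a weakly compact set. We also use the following results.

*Ball's theorem* [14, Theorem 5]. Let $f$ be even and log-concave on $\mathbb R^n$, with $0<\int f<\infty$, and let $k\ge1$. Then

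$$
w\mapsto\Big(\int_0^\infty r^{k-1}f(rw)\,dr\Big)^{-1/k} \tag{6}
$$

is a norm.

*Stam's inequality and de Bruijn's identity* [21]. On $\mathbb R^k$, for $v>0$,

$$
v\mapsto \frac{k}{J(q_v)}-v\ \text{ is nondecreasing},\qquad \frac{d}{dv}h(q_v)=\frac12J(q_v). \tag{7}
$$

## III. Terminal Distribution Analysis under Log-Concave Sources

We first show that all steps of DDIM move radial quantiles in the same direction, so that their errors cannot cancel. We then bound the total displacement through Fisher information.

### A. Quantile Trajectories and Accumulated Error

Consider a single block: $q_0$ is spherically symmetric and log-concave on $\mathbb R^k$. Write $q_{\eta^2}(x)=e^{-V(\eta,\|x\|)}$. Then $V(\eta,r)$ is convex and nondecreasing in $r$.

Let $\gamma(\lambda)=\lambda^{k-1}e^{-\lambda}/(k-1)!$ be the gamma density, and let $\Gamma$ be its distribution function. Define the radius $R(\eta,\lambda)$ at *level* $\lambda>0$ by

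$$
\Pr\{\|x_0+\eta\epsilon\|\le R(\eta,\lambda)\}=\Gamma(\lambda).
$$

The function $R$ is smooth for $\eta>0$ and continuous at $\eta=0$. Subscripts on $R$ and $V$ denote partial derivatives. Expectations over $\lambda$ are taken under $\gamma$.

**Proposition 1 (Quantile Trajectories).** *For $\eta,\lambda>0$:*

*(a) $R_\eta=\eta V_r(\eta,R)$ is nonnegative and nondecreasing in $\lambda$;*

*(b) $R_{\eta\eta}\ge0$;*

*(c) $R_\eta\le\eta/R_\lambda$.*

*Proof sketch:* Part (a) is the heat equation. Part (b) follows from (6) after adding a uniform variable on a ball. Part (c) compares $V$ with its tangent line. See Appendix A.

Assign to the seed $\epsilon$ the level $\lambda$ for which the centered ball of radius $\|\epsilon\|$ has standard Gaussian measure $\Gamma(\lambda)$. Then $\lambda\sim\gamma$. For a complete grid, put $\rho(\eta)=\eta-\eta_{j-1}$ on $(\eta_{j-1},\eta_j)$.

**Proposition 2 (Accumulated Level Loss).** *On a complete grid with at least two steps, $\|\hat x_0\|=R(0,\Psi(\lambda))$, where $\Psi$ is strictly increasing and $0<\Psi(\lambda)\le\lambda$. Moreover,*

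$$
\lambda-\Psi(\lambda)\ \ge\ \int_0^\infty\rho(\eta)\,
\frac{\min_{[\Psi(\lambda),\lambda]}R_{\eta\eta}(\eta,\cdot)}{\max_{[\Psi(\lambda),\lambda]}R_\lambda(\eta,\cdot)}\,d\eta . \tag{8}
$$

*Proof sketch:* Each step follows a tangent line of the convex curve $R(\cdot,\lambda)$ at the current level. We convert the Taylor remainders into losses of level and add them. See Appendix B.

In particular, $\|\hat x_0\|$ is stochastically smaller than $\|x_0\|$ on every complete grid.

### B. Tangent Law Lower Bound

Define an angle $\theta(\eta)\in(0,\pi/2)$ by

$$
k\sin^2\theta(\eta)=\eta^2J(q_{\eta^2}).
$$

For $\mathcal N(0,\mu I)$ this reads $\eta=\sqrt\mu\tan\theta$, so the tangent law is uniform stepping in $\theta$. The same angle controls non-Gaussian blocks.

**Proposition 3 (Angle Bound).** *The angle $\theta$ is locally absolutely continuous and nondecreasing, with limits $0$ and $\pi/2$. The function $B(\eta)=\mathbb E[R_{\eta\eta}/R_\lambda]$ satisfies $B\ge k(\theta')^2$ almost everywhere. Hence*

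$$
\int_0^\infty\sqrt{B(\eta)}\,d\eta\ \ge\ \frac{\pi\sqrt k}{2}. \tag{9}
$$

*Proof sketch:* Proposition 1(c) bounds the derivative of $k\sin^2\theta$ by $2\eta B$, and Stam's inequality bounds $\eta\theta'$. See Appendix C.

**Theorem 1 (Terminal Lower Bound).** *For each $K$ there are numbers $\varepsilon_{K,N}<1$, tending to zero as $N\to\infty$, with the following property. For every dimension $L$, every $q_0\in\mathcal S_K$, and every choice of complete grids with at most $N$ steps for its blocks, DDIM with the optimal denoiser satisfies*

$$
D_{\rm KL}(q_0\|\hat p_0)\ \ge\ (1-\varepsilon_{K,N})\,\frac{\pi^4L}{128N^2}. \tag{10}
$$

*Proof.* The denoiser acts separately on independent blocks, so the divergence is a sum over blocks. Let $d_k(N)$ be its infimum over single blocks of dimension $k$ and complete grids with at most $N$ steps. It suffices to prove

$$
\liminf_{N\to\infty}N^2d_k(N)\ge\frac{k\pi^4}{128}. \tag{11}
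$$

Since $d_k$ is nonincreasing, (11) also gives $d_k(N)>0$ for every $N$, which allows $\varepsilon_{K,N}<1$.

Assume that the lower limit is finite. Choose sources, grids and budgets $N_n\to\infty$ whose divergences $D_n$ satisfy $N_n^2D_n\to\liminf N^2d_k(N)$. One-step grids have infinite divergence and can be discarded.

Scaling a source and its grid together leaves the divergence unchanged, so we may take covariance $I$. Along a subsequence, the sources converge weakly to a spherically symmetric log-concave law with covariance $I$. Let $R$ and $B$ belong to this limit. The Gaussian convolutions converge with all derivatives in $(\eta,x)$, locally uniformly on $\eta>0$. By the implicit function theorem, the quantile functions converge to $R$ in $C^2$ on compact subsets of $(0,\infty)^2$.

Under the $n$th source, the ball of level $\Psi_n(\lambda)$ has probability $\Gamma(\Psi_n(\lambda))$. Under the corresponding output law it has probability $\Gamma(\lambda)$. Since $D_n\to0$, Pinsker's inequality shows that $\Psi_n(\lambda)\to\lambda$ locally uniformly. The ratio in (8), which is nonnegative, therefore converges locally uniformly to $R_{\eta\eta}/R_\lambda$.

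Put $\Delta_n=\mathbb E[\lambda-\Psi_n(\lambda)]$. Fix compact intervals $T,H\subset(0,\infty)$ and divide $T$ into $M$ equal intervals $T_i$. Let

$$
b_i=\min_{\eta\in T_i}\int_H\frac{R_{\eta\eta}}{R_\lambda}\,\gamma(\lambda)\,d\lambda .
$$

If $l_i$ grid cells meet the interior of $T_i$, then $\int_{T_i}\rho\ge|T_i|^2/(2l_i)$ and $\sum_il_i\le N_n+M$. By (8) and the Cauchy–Schwarz inequality,

$$
\Delta_n\ge\sum_i(b_i-o(1))_+\frac{|T_i|^2}{2l_i}
\ge\frac{\big(\sum_i|T_i|\sqrt{b_i}\big)^2-o(1)}{2(N_n+M)} .
$$

Let $n\to\infty$, then $M\to\infty$, and then let $T$ and $H$ increase to $(0,\infty)$. Monotone convergence and (9) give

$$
\liminf_nN_n\Delta_n\ge\frac12\Big(\int_0^\infty\sqrt B\Big)^2\ge\frac{k\pi^2}{8}. \tag{12}
$$

Finally, the level of a sample is distributed as $\lambda$ under the source, and as $\Psi_n(\lambda)$ under the output law. For $0<t<1$ we have $e^{t\lambda}-e^{t\Psi_n}\ge t(\lambda-\Psi_n)$, so $\mathbb Ee^{t\Psi_n}\le(1-t)^{-k}-t\Delta_n$. The Donsker–Varadhan inequality yields

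$$
D_n\ge kt-\log\big((1-t)^{-k}-t\Delta_n\big)\ge kt+k\log(1-t)+t(1-t)^k\Delta_n .
$$

Take $t=\pi^2/(8N_n)$. By (12), $\liminf N_n^2D_n\ge\frac k2(\pi^2/8)^2$, which is (11). ∎

The bound is uniform in the dimension and the covariance, and the source may depend on $N$. Together with (2), it locates the smallest possible error within a factor of two.

**Corollary 1.** *Fix $K$ and $\Sigma$. The infimum of $D_{\rm KL}(q_0\|\hat p_0)$ over sources in $\mathcal S_K$ with covariance $\Sigma$ and over $N$-step blockwise schedules lies between $\frac12-o(1)$ and $1+o(1)$ times $\pi^4L/(64N^2)$.*

Log-concavity cannot be removed from Theorem 1, even in dimension one.

**Proposition 4 (No Terminal Bound for General Sources).** *For $L=1$, the infimum of $D_{\rm KL}(q_0\|\hat p_0)$ over even densities of unit variance and complete two-step grids is zero.*

*Proof sketch:* A rare component determines the denoiser. We choose the main component to match the resulting output. See Appendix D.

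## IV. Extremal Property at Every Level of Stochasticity

We now allow an arbitrary source with covariance $\Sigma$ and return to the setting of Section II-B. When $\zeta=1$ and the denoiser is optimal, the martingale property of the score expresses $\mathcal E$ through one-time moments, in the manner of [9]–[11]. For other values of $\zeta$, it involves correlations between different noise levels. We control these by using (3) and (4) together.

Fix a step $[a,b]=[v_{j-1},v_j]$ and a coordinate $\ell$ in an eigenbasis of $\Sigma$. In this section, $X_v$, $Y_v$ and $F$ denote that coordinate of $X_v$, $Y_v$ and $F_j(X_b)$. Put

$$
m_v=\mu_\ell+v,\qquad \tilde Y_v=Y_v-\frac{X_v}{m_v},\qquad \tilde F=F-\frac{X_b}{m_b},
$$

$$
A_v=\nu m_v^{-\nu}\int_a^vc_sm_s^{\nu-1}ds,\qquad
\beta_v=(1-\nu)m_b^{-\nu}m_v^{\nu-1},\qquad
Z_v=\tilde F+\int_v^b\beta_s\tilde Y_s\,ds .
$$

Let $\mathcal E^{j,\ell}=\int_a^b\mathbb E(Y_v-c_vF)^2dv$ be the contribution of this step and coordinate.

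**Proposition 5 (Exact Excess over the Gaussian Source).** *We have*

$$
\mathcal E_G^{j,\ell}=\int_a^b\Big[\frac1{m_v}-\frac{2c_v}{m_v}\Big(\frac{m_v}{m_b}\Big)^\nu+\frac{c_v^2}{m_b}\Big]dv, \tag{13}
$$

*and, for every source and every calibrated denoiser,*

$$
\mathcal E^{j,\ell}-\mathcal E_G^{j,\ell}
=\mathbb E\int_a^b\big[\tilde Y_v^2-2(c_v-A_v)\tilde Y_vZ_v+c_v^2\tilde F^2\big]dv . \tag{14}
$$

*Proof sketch:* Equation (4) gives a linear equation for $\mathbb E[X_vF]$, and (3) gives one for $\mathbb E[\tilde Y_vX_s]$. We solve both. See Appendix E.

With frozen noise, (13) diverges as $a\to0$. This is why we take $v_0>0$.

**Theorem 2 (Nonasymptotic Extremal Property).** *Let $q_0$ be any centered law with covariance $\Sigma$, let the denoiser be calibrated, and let $\zeta\ge0$. Assume one of the following:*

*(i) the score is frozen, and the grid is arbitrary;*

*(ii) the noise is frozen, and every ratio $r=\eta_j/\eta_{j-1}$ satisfies*

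$$
(1-\zeta)\,r\le1+\zeta\qquad\text{and}\qquad(\zeta-1)\,r^2\le1+\zeta. \tag{15}
$$

*Then there is an almost everywhere positive weight $w$, depending only on $\zeta$, $c$, the grid and $\Sigma$, such that*

$$
\mathcal E-\mathcal E_G\ \ge\ \int_{v_0}^{v_N}w(v)\operatorname{tr}\big(\mathcal I(q_v)-(\Sigma+vI)^{-1}\big)\,dv\ \ge\ 0 . \tag{16}
$$

*For $\zeta>0$, it follows that*

$$
D_{\rm KL}(\mathbb Q\|\hat{\mathbb P})\ \ge\ D_{\rm KL}(\mathbb Q_G\|\hat{\mathbb P}_G),
$$

*with strict inequality unless $q_0$ is Gaussian.*

At $\zeta=1$ condition (15) always holds, so the sampler of [4, Theorem 3] is covered on every grid.

*Proof.* Let $P$ be a $C^1$ function on $[a,b]$ with $P_a=0$ and $0<P'\le c^2$. Since $Z'=-\beta\tilde Y$ and $Z_b=\tilde F$,

$$
\tilde F^2\int_a^bc^2\ \ge\ P_b\tilde F^2=\int_a^b\big(P'Z^2-2\beta P\,\tilde YZ\big)dv .
$$

Put $\kappa=c-A+\beta P$. Substituting in (14) and completing the square in $Z$ gives

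$$
\mathcal E^{j,\ell}-\mathcal E_G^{j,\ell}
\ge\mathbb E\int_a^b\big(\tilde Y^2-2\kappa\tilde YZ+P'Z^2\big)dv
\ge\int_a^b\Big(1-\frac{\kappa^2}{P'}\Big)\mathbb E\tilde Y_v^2\,dv . \tag{17}
$$

We construct $P$ with $\kappa^2<P'$ on $(a,b)$. In the first two cases we take $P_v=\int_a^vc^2$. It then suffices that $d=A-\beta P$ satisfy $0<d<2c$.

*Case 1: $\zeta\le1$.* Under either (i) or (ii) we have $(1-\nu)c_s\le\nu$. Since $m_s\le m_v<m_b$ for $s\le v<b$,

$$
d_v=\int_a^vc_s\big[\nu m_s^{\nu-1}m_v^{-\nu}-(1-\nu)c_sm_v^{\nu-1}m_b^{-\nu}\big]ds>0 .
$$

Also $d\le A$. For the frozen score, $A_v=1-(m_a/m_v)^\nu<1$. For frozen noise, (15) forces $\zeta>0$. Using $m_v>v$ and $m_v/m_s\le v/s$, we get

$$
\frac{A_v}{c_v}<\frac\nu v\int_a^v\Big(\frac vs\Big)^{3/2-\nu}ds
=\frac{1+\zeta}{\zeta}\Big(1-\Big(\frac av\Big)^{\zeta/2}\Big)
\le\frac{1+\zeta}{\zeta}\Big(1-\frac1r\Big)\le2 .
$$

*Case 2: $\zeta>1$, frozen noise.* Now $\beta<0$, so $d>0$. We have

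$$
\frac{A_v}{c_v}<\frac\nu v\int_a^v\Big(\frac vs\Big)^{1/2}ds\le2\nu\Big(1-\frac1r\Big),
\qquad
\frac{|\beta_v|P_v}{c_v}\le(\nu-1)\log\frac ba\le2(\nu-1)(r-1).
$$

The two right-hand sides add up to $2+2((\nu-1)r^2-\nu)/r$, which is at most $2$ by (15).

*Case 3: $\zeta>1$, frozen score.* Put

$$
u_v=1-A_v=(m_a/m_v)^\nu,\qquad n_v=(m_v/m_b)^{\nu-1}(1-u_v^2),
$$

and take $P'=u^2+n^2$. Then $P'\le u^2+(1-u^2)^2\le1$. Direct integration, with the monotonicity of $u$, gives

$$
\int_a^vu^2=\frac{m_a\big(1-(m_a/m_v)^{2\nu-1}\big)}{2\nu-1}\le\frac{m_b(1-u_v^2)}{2\nu-1},
\qquad
\int_a^vn^2\le\frac{m_b(1-u_v^2)}{2\nu-1}.
$$

Hence $0<-\beta P\le\frac{2\nu-2}{2\nu-1}\,n\le n$, and so $\kappa^2=(u+\beta P)^2<u^2+n^2=P'$.

Let $w$ be the minimum of $1-\kappa^2/P'$ over the coordinates. Summed over coordinates, $\mathbb E\tilde Y_v^2$ equals the trace in (16), so (17) proves (16). If this trace vanishes for some $v$, the score of $q_v$ is linear. Then $q_v$, and hence $q_0$, is Gaussian.

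Finally, $\log p_{\rm prior}$ is quadratic, so the maximum entropy principle gives

$$
D_{\rm KL}(q_{v_N}\|p_{\rm prior})-D_{\rm KL}(q_{G,v_N}\|p_{\rm prior})=h(q_{G,v_N})-h(q_{v_N})\ge0, \tag{18}
$$

as in [4]. The last assertion follows from (5). ∎

For $\zeta\le1$, condition (15) holds whenever every step in $\log v$ is at most $4\zeta$. This linear dependence on $\zeta$ cannot be improved.

**Proposition 6 (Optimal Order of the Mesh Condition).** *Let $L=1$ and $\Sigma=1$. Use frozen noise, optimal denoisers, and the grid $v_j=e^{j\delta}$, where $0<600\zeta\le\delta\le1/3$. For all sufficiently large $N$, there is a three-point source with*

$$
D_{\rm KL}(\mathbb Q\|\hat{\mathbb P})<D_{\rm KL}(\mathbb Q_G\|\hat{\mathbb P}_G).
$$

*Proof sketch:* Rare distant atoms supply the variance, while the drift error approaches that of a point mass. See Appendix F.

## V. Conclusion

The Gaussian baseline extends beyond the standard reverse SDE in two senses. In path space, it is the exact minimum over all sources at every positive level of stochasticity, subject to (15) when the noise prediction is frozen. For the output of DDIM, the tangent law value is the minimum over $\mathcal S_K$ up to an asymptotic factor of two.

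Several questions remain. We have not determined the best factor in Corollary 1, and the compactness argument gives no explicit rate for $\varepsilon_{K,N}$. Theorem 1 does not cover log-concave sources without block structure. We also do not know whether a mesh condition is needed for frozen noise when $\zeta>1$.

## Appendix A: Proof of Proposition 1

Fix $\eta>0$, and let $g(r)\propto r^{k-1}e^{-V(\eta,r)}$ be the density of $\|x_0+\eta\epsilon\|$. Differentiating the definition of $R$ in $\lambda$ gives $g(R)R_\lambda=\gamma(\lambda)$.

(a) The heat equation $\partial_\eta q_{\eta^2}=\eta\Delta q_{\eta^2}$ and the divergence theorem give

$$
\partial_\eta\Pr\{\|x_0+\eta\epsilon\|\le r\}=-\eta V_r(\eta,r)g(r).
$$

Hence $R_\eta=\eta V_r(\eta,R)$. The other claims hold because $V$ is convex and nondecreasing in $r$.

(b) Fix distinct $a_0,a_1>0$ and put $t_i=R(a_i,\lambda)$. For $s\in[0,1]$, let $a_s$ and $t_s$ be the linear interpolations. Let $U$ be independent of $(x_0,\epsilon)$ and uniform on the unit ball, whose volume is $\omega$. Set

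$$
\xi_s=x_0+a_s\epsilon+t_sU=(1-s)\xi_0+s\xi_1 .
$$

The pair $(\xi_0,\xi_1)$ is a surjective linear image of a log-concave vector, so it has a log-concave density $f$. We take the upper semicontinuous version. It is invariant under applying the same orthogonal map to both arguments.

The function $z\mapsto\int f(z-sy,z+(1-s)y)\,dy$ is a density of $\xi_s$. It is log-concave with full support, hence continuous. Evaluating it at $z=0$ in polar coordinates gives, for any unit vector $e$,

$$
\frac{\Pr\{\|x_0+a_s\epsilon\|\le t_s\}}{\omega t_s^k}
=k\omega\int_0^\infty r^{k-1}f\big(-sre,(1-s)re\big)\,dr .
$$

On $\mathbb R^2$, the function $(w_0,w_1)\mapsto f(w_0e,w_1e)$ is even and log-concave. It is positive near the origin and decays exponentially. By (6),

$$
s\mapsto t_s\Pr\{\|x_0+a_s\epsilon\|\le t_s\}^{-1/k}
$$

is convex. At $s=0$ and $s=1$ it agrees with the affine function $t_s\Gamma(\lambda)^{-1/k}$. The probability is therefore at least $\Gamma(\lambda)$ for every $s$, that is, $R(a_s,\lambda)\le t_s$. This proves convexity.

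(c) Put $b=V_r(\eta,R)$; we may assume $b>0$. Convexity of $V$ gives $g(r)\le g(R)\gamma(br)/\gamma(bR)$ for all $r>0$. Integrating over $(0,R)$ and over $(R,\infty)$,

$$
\Gamma(\lambda)\le\frac{g(R)}b\,\frac{\Gamma(bR)}{\gamma(bR)},\qquad
1-\Gamma(\lambda)\le\frac{g(R)}b\,\frac{1-\Gamma(bR)}{\gamma(bR)} .
$$

Since $\gamma$ is log-concave, $\Gamma/\gamma$ is nondecreasing and $(1-\Gamma)/\gamma$ is nonincreasing. Use the first inequality if $bR\le\lambda$ and the second otherwise. Either way, $b\le g(R)/\gamma(\lambda)=1/R_\lambda$. Now apply (a). ∎

## Appendix B: Proof of Proposition 2

Update (1) is a convex combination of the identity and the posterior mean of $x_0$. The posterior mean is odd and commutes with rotations. Its Jacobian is $\eta_j^{-2}$ times the posterior covariance, which is positive definite. Each step therefore preserves directions and acts on radii by a strictly increasing map fixing zero. The last step returns a posterior mean, which lies in the interior of the support of $q_0$.

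We may thus define $\lambda_j>0$ by $\|\hat x_j\|=R(\eta_j,\lambda_j)$ for $j<N$, and $\Psi(\lambda)=\lambda_0$ is strictly increasing. Put $\lambda_N=\lambda$. We claim that, for $1\le j\le N$,

$$
C_j:=R(\eta_{j-1},\lambda_j)-R(\eta_{j-1},\lambda_{j-1})
\ge\int_{\eta_{j-1}}^{\eta_j}\rho(\eta)R_{\eta\eta}(\eta,\lambda_j)\,d\eta . \tag{19}
$$

For $j<N$, Proposition 1(a) gives

$$
\|\hat x_{j-1}\|=R(\eta_j,\lambda_j)-(\eta_j-\eta_{j-1})R_\eta(\eta_j,\lambda_j).
$$

So (19) holds with equality by Taylor's formula. At $\eta_0=0$ we use continuity and monotone convergence.

For $j=N$, let $\phi(\eta)=R(\eta,\lambda)-\eta\|\epsilon\|$, so that $C_N=\phi(\eta_{N-1})$. A centered ball has the largest Gaussian measure among its translates, so $\phi\ge0$. Also, $\phi$ is convex and $o(\eta)$ at infinity, so $\phi'\le0$. Taylor's formula at any $\bar\eta>\eta_{N-1}$ then gives $\phi(\eta_{N-1})\ge\int_{\eta_{N-1}}^{\bar\eta}\rho\,\phi''$. Letting $\bar\eta\to\infty$ proves (19).

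By Proposition 1(b), $C_j\ge0$. Hence $\Psi(\lambda)=\lambda_0\le\dots\le\lambda_N=\lambda$. For $\eta\in(\eta_{j-1},\eta_j)$, Proposition 1(a) gives

$$
C_j\le R(\eta,\lambda_j)-R(\eta,\lambda_{j-1})\le(\lambda_j-\lambda_{j-1})\max_{[\Psi(\lambda),\lambda]}R_\lambda(\eta,\cdot).
$$

If $C_j>0$, this and (19) bound the part of the integral in (8) over $(\eta_{j-1},\eta_j)$ by $\lambda_j-\lambda_{j-1}$. If $C_j=0$, that part vanishes by (19). Summing over $j$ proves (8). ∎

## Appendix C: Proof of Proposition 3

We have $\eta^2J(q_{\eta^2})=\mathbb E\|\epsilon^*\|^2=\mathbb ER_\eta^2$. This lies in $(0,k)$, so $\theta$ is well defined. Both $R_\eta$ and $R_{\eta\eta}$ are nonnegative. By Tonelli's theorem, $\mathbb ER_\eta^2$ is therefore nondecreasing and locally absolutely continuous, and so is $\theta$. By Proposition 1(c), almost everywhere,

$$
k\sin\theta\cos\theta\;\theta'=\mathbb E[R_\eta R_{\eta\eta}]\le\eta B(\eta).
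$$

By (7), $k/J(q_{\eta^2})-\eta^2=\eta^2\cot^2\theta$ is nondecreasing. Its logarithmic derivative gives $\eta\theta'\le\sin\theta\cos\theta$. Since $\theta'\ge0$, the two inequalities yield $B\ge k(\theta')^2$.

It remains to identify the limits. If the covariance is $\mu I$, the Cramér–Rao bound gives $\sin^2\theta\ge\eta^2/(\mu+\eta^2)$, so $\theta(\infty)=\pi/2$. By (7),

$$
\int_\eta^1k\sin^2\theta(s)\,\frac{ds}s=h(q_1)-h(q_{\eta^2})\le h(q_1)-h(q_0).
$$

The right side is finite because $q_0$ has a bounded density. As $\theta$ is monotone, this forces $\theta(0+)=0$. ∎

## Appendix D: Proof of Proposition 4

By scale invariance we may ignore the variance constraint and take $\eta_1=1$. The output is then $m(\epsilon)$, where the posterior mean is $m=(\log\Phi)'$ with

$$
\Phi(x)=\int e^{xy-y^2/2}q_0(dy).
$$

Let $g(x)=2^{-3/2}xe^{x^2/4}$, and let $\xi$ be a standard normal variable conditioned on $[-M,M]$. Let $b_\delta$ be the law of $\delta g(\xi)$, and take

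$$
q_0=(1-\delta)b_\delta+\delta\,\mathcal N(0,1).
$$

Fix $M$ and let $\delta\to0$. Since $b_\delta$ is even and supported within $O(\delta)$ of zero,

$$
\Phi(x)=1-\delta+\delta\,2^{-1/2}e^{x^2/4}+O(\delta^2)
$$

in $C^2$ on compact sets. Hence $m/\delta\to g$ in $C^1$ on compact sets. As $g'>0$, the density of $m(\epsilon)/\delta$ converges to that of $g(\epsilon)$, uniformly on $g([-M,M])$. Therefore

$$
D_{\rm KL}(b_\delta\|\hat p_0)\to-\log\Pr\{|\epsilon|\le M\}.
$$

Next take $\delta$ so small that $b_\delta$ is supported in $[-1,1]$. The posterior at $x$ is a mixture of $\mathcal N(x/2,1/2)$ and a law on $[-1,1]$ whose mean has the sign of $x$. Its variance satisfies $0<m'(x)\le1+x^2$. The odds of the Gaussian part are at least $\delta\,2^{-1/2}e^{x^2/4-|x|}$. Hence $|m(x)|\ge|x|/4$ whenever $x^2\ge C\log(1/\delta)$, for an absolute constant $C$.

Thus $m$ is a bijection of $\mathbb R$, and for $y=m(x)$,

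$$
-\log\hat p_0(y)=\frac{x^2}2+\log\big(\sqrt{2\pi}\,m'(x)\big)\le C'\big(y^2+\log(1/\delta)\big).
$$

It follows that $\delta D_{\rm KL}(\mathcal N(0,1)\|\hat p_0)\to0$. By convexity of the divergence,

$$
\limsup_{\delta\to0}D_{\rm KL}(q_0\|\hat p_0)\le-\log\Pr\{|\epsilon|\le M\}.
$$

Letting $M\to\infty$ completes the proof. ∎

## Appendix E: Proof of Proposition 5

We have $\mathbb EX_v^2=m_v$ and $\mathbb E[X_vY_v]=1$, and calibration gives $\mathbb E[X_bF]=1$. Hence $\mathbb E[X_v\tilde Y_v]=\mathbb E[X_b\tilde F]=0$, and

$$
\mathbb EY_v^2=m_v^{-1}+\mathbb E\tilde Y_v^2,\qquad \mathbb EF^2=m_b^{-1}+\mathbb E\tilde F^2 . \tag{20}
$$

Let $\phi_v=\mathbb E[X_vF]$ and $\chi_v=\mathbb E[\tilde Y_vF]$, so that $\mathbb E[Y_vF]=\phi_v/m_v+\chi_v$. Multiply (4), with $s=b$, by $F$ and take expectations:

$$
\phi_v=1-\nu\int_v^b\Big(\frac{\phi_s}{m_s}+\chi_s\Big)ds .
$$

The solution is $\phi_v=(m_v/m_b)^\nu-\nu\int_v^b(m_v/m_s)^\nu\chi_s\,ds$. By Fubini's theorem,

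$$
\int_a^bc_v\,\mathbb E[Y_vF]\,dv=\int_a^b\frac{c_v}{m_v}\Big(\frac{m_v}{m_b}\Big)^\nu dv+\int_a^b(c_v-A_v)\chi_v\,dv . \tag{21}
$$

Now fix $v$ and put $\psi_s=\mathbb E[\tilde Y_vX_s]$ for $s\ge v$. Multiply (3) by $\tilde Y_v$ and take expectations:

$$
\psi_s=(1-\nu)\int_v^s\Big(\frac{\psi_u}{m_u}+\mathbb E[\tilde Y_v\tilde Y_u]\Big)du .
$$

Solving gives $\psi_b/m_b=\int_v^b\beta_s\mathbb E[\tilde Y_v\tilde Y_s]\,ds$. Therefore

$$
\chi_v=\mathbb E[\tilde Y_v\tilde F]+\psi_b/m_b=\mathbb E[\tilde Y_vZ_v]. \tag{22}
$$

Expand the square in $\mathcal E^{j,\ell}$ and insert (20)–(22). The result is the sum of the right sides of (13) and (14). For the Gaussian source with its optimal denoiser, $\tilde Y=\tilde F=0$. This proves both identities. ∎

## Appendix F: Proof of Proposition 6

Write $\mathcal E_G(\mu)$ for the drift error of $\mathcal N(0,\mu)$. Formula (13) also holds for $\mu=0$. With $s_v=\sqrt{v/m_v}$, its integrand equals

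$$
\frac1v\Big[(s_b-s_v)^2+2s_vs_b\big(1-(m_v/m_b)^{\zeta/2}\big)\Big]. \tag{23}
$$

For $\mu=0$, the bracket is $\tau_v:=2(1-(v/b)^{\zeta/2})\le\zeta\delta$.

Now let $\mu=1$. Then $\log(m_b/m_v)\ge s_v^2\log(b/v)$ and $s_b\ge s_v$. By concavity of $1-e^{-x}$, the second term in the bracket is at least $s_v^4\tau_v$. Since $1-s_v^4\le2/(1+v)$, its total contribution is at least

$$
\mathcal E_G(0)-\int_1^\infty\frac{2\zeta\delta}{v(1+v)}\,dv\ \ge\ \mathcal E_G(0)-1.4\,\zeta\delta .
$$

On $[1,4]$ we have $(ds_v/d\log v)^2=v/(4(1+v)^3)\ge1/125$. For large $N$, at least $1/\delta$ steps lie in $[1,4]$. Each contributes at least $\delta^3/375$ through the first term of (23). Hence

$$
\mathcal E_G(1)-\mathcal E_G(0)\ge\frac{\delta^2}{375}-1.4\,\zeta\delta\ge\frac{\delta^2}{3000}. \tag{24}
$$

Let $q_0^{(n)}$ put mass $1/(2n^2)$ at each of $\pm n$ and the remaining mass at zero. It has unit variance. For fixed $N$, its score converges to $-x/v$, locally uniformly in $x$ and uniformly in $v\in[v_0,v_N]$.

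Drive (4) for this source and for the point mass at zero by the same Brownian motion, with initial states that agree with probability $1-n^{-2}$. By localization and Gronwall's inequality, the paths converge uniformly in probability. The bound $\mathbb EY_v^4\le3/v^2$ gives uniform integrability. The drift error of $q_0^{(n)}$ therefore converges to $\mathcal E_G(0)$.

For every $n$, the difference (18) is at most $\frac12\log(1+1/v_N)$. Choose $N$ so large that this is less than $\nu^2\delta^2/(6000\zeta)$. Then (5) and (24) give the claim for all large $n$. ∎
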